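# An Approximation Scheme for a Camp's Minimum Budget in Multiphase Opinion Dynamics on Trust Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the investment model of Dhamal, Ben-Ameur, Chahed, and Altman, a camp's investment changes the biases of nodes, and these biases determine how effective its later investments are. They solved the single camp problem for two phases and left longer campaigns open. We study any number $T$ of phases and any budget on trust networks, which have nonnegative substochastic weights and initial opinions in $[-1,1]$. Our main result is a deterministic polynomial time approximation scheme for the least budget with which a single camp can reach a given sum of opinions. For fixed $\varepsilon$, the running time is polynomial in $T$ and the input length, although the objective is a nonconcave polynomial of degree up to $T$. The scheme also applies against a known rival plan that does not by itself make the camp's weights negative. We show that no fully polynomial scheme exists unless P = NP.

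For initially neutral networks, we obtain two further results. On a fixed connected undirected network with positive bias and camp weights, two nodes suffice to attain the optimum up to a factor that is polynomial in the budget and independent of $T$. When two camps commit to their plans simultaneously, the budget needed for a given positive equilibrium value can be approximated within a factor $2+\varepsilon$.

## 1. Introduction

A camp seeking votes, customers, or donations usually campaigns repeatedly. Between its efforts, opinions spread through the social network. People who have moved towards the camp then tend to be more receptive to its next effort. An early investment therefore raises the return on later investments, including those made on other nodes.

Dhamal, Ben-Ameur, Chahed, and Altman [1] model this effect by extending the Friedkin-Johnsen dynamics [2]. The camp's problem is to decide which nodes to invest on and how to divide its budget over time. They solve it for two phases. In this paper, we determine how well the required budget can be approximated when the number of phases is part of the input.

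### 1.1 Motivation

The algorithm in [1] examines every pair of nodes and optimizes a quadratic function of the budget split. With $n$ nodes and $T$ phases, the same approach examines $n^T$ sequences, each with its own nonconcave problem of degree $T$.

Standard approximations do not remove this difficulty. Investments reinforce each other, so there are no diminishing returns to support a greedy analysis. Terms of high degree cannot be discarded, since they may carry almost all of the objective when the budget is large. A dynamic program over opinion vectors has an $n$-dimensional state.

We show that slightly more budget allows the camp to use a much simpler kind of campaign. It consists of short episodes, each linked to the next through a single investment. The simplification may cost a factor that is exponential in the number of episodes. The extra budget compounds along sequences of investments, however, and recovers a larger exponential factor.

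### 1.2 Related Work

*Multiphase opinion dynamics.* The closest work is [1]. When a camp's effectiveness is independent of the biases, the objective is linear for every $T$, and its coefficients are given by the multiphase Katz centralities of [3]. Etesami [4] studies repeated campaigns under DeGroot dynamics, in a model whose single player problem is a concave program. Bastopcu, Etesami, and Başar [5] study online and offline dynamic influence games. Nasim and Fay [6] examine budget timing in populations of language models. We know of no earlier approximation scheme for the model of [1] with both the number of phases and the budget unrestricted.

*Identifying influential nodes.* The guarantees of Kempe, Kleinberg, and Tardos [7] rest on submodularity. In threshold models, where influences can reinforce each other, Chen [8] proves strong inapproximability for the least number of seeds needed to reach a target. The reinforcement in [1] turns out to be far more tractable.

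*Optimization over the simplex.* De Klerk, Laurent, and Parrilo [9] give an approximation scheme for polynomials of fixed degree. Our first step is the multinomial sampling argument of Nesterov [10] and de Klerk, Laurent, and Sun [11]. Used alone, it gives a running time exponential in the degree. Our new step is the decomposition that removes this dependence. Our hardness proof uses the theorem of Motzkin and Straus [12].

*Products of matrices.* The maximal growth of matrix products is hard to approximate in general [13], but is easy to determine for symmetric matrices [14]. We use the latter idea for undirected networks. Our results on staying with one node are similar in spirit to the Pascal principle for trapping reactions [15].

### 1.3 Our Contributions

All results concern trust networks, defined in Section 2. As in [1], there are no bounds on the investment per node.

- We give a polynomial time approximation scheme for a single camp's minimum budget, for any number of phases and any target. We also compute a plan of cost at most $(1+\varepsilon)K$ that is at least as good as every plan of cost $K$. Both results hold against a known rival plan that does not by itself make the camp's weights negative. (Sections 3.1–3.3)
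- We show that exact optimization is NP-hard, and that the running time cannot be made polynomial in $1/\varepsilon$ unless P = NP. (Section 3.4)
- For neutral networks with positive bias and camp weights, we identify two settings in which very few nodes attain the optimal exponential growth. Two nodes suffice on connected undirected networks. One node suffices on directed networks if the budget is fixed per phase and some node achieves a growth factor of at least two. (Section 3.5)
- For competing camps on neutral networks, we show that a rival increases the budget needed for a positive target by at most its own budget. This gives a $(2+\varepsilon)$-approximation of the required budget. (Section 4)

## 2. Our Model

### 2.1 Opinion Dynamics

We use the model of [1] with $T$ phases. Let $V$ be the set of $n$ nodes. Table 1 lists the notation.

**Table 1: Notation**

| Symbol | Meaning |
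|---|---|
| $z_i^{(p)}$ | opinion of node $i$ after phase $p$, starting from $z_i^{(0)}$ |
| $w_{ii}^0$ | weight of node $i$ on its bias |
| $w_{ij}$ | weight of node $i$ on node $j$ |
| $\theta_i$ | total weight of node $i$ on the camps |
| $x_i^{(p)},\,y_i^{(p)}$ | investments of the good and bad camps on node $i$ in phase $p$ |

Let $W=(w_{ij})$ and $D=\operatorname{diag}(w_{ii}^0)$. A *trust network* satisfies, for all $i,j$,

$$w_{ij},\,w_{ii}^0,\,\theta_i\ge0,\qquad \sum_jw_{ij}<1,\qquad w_{ii}^0+\sum_jw_{ij}\le1,\qquad |z_i^{(0)}|\le1 .$$

It is *neutral* if $z^{(0)}=0$. The matrix $\Delta=(I-W)^{-1}$ is nonnegative. Since $D\mathbf 1\le(I-W)\mathbf 1$, the matrix $P=\Delta D$ is substochastic.

The weights given to the camps in phase $p$ are

$$w_{ig}^{(p)}=\frac{\theta_i}{2}\big(1+w_{ii}^0z_i^{(p-1)}\big),\qquad w_{ib}^{(p)}=\frac{\theta_i}{2}\big(1-w_{ii}^0z_i^{(p-1)}\big).$$

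With $\circ$ denoting the entrywise product, the phase ends in the steady state

$$z^{(p)}=\Delta\big(Dz^{(p-1)}+w_g^{(p)}\circ x^{(p)}-w_b^{(p)}\circ y^{(p)}\big).\tag{1}$$

Opinions are real numbers and are not truncated. The good camp maximizes $\sum_i z_i^{(T)}$ and the bad camp minimizes it.

### 2.2 Formulation of the Multiphase Objective Function

A *slot* is a pair $v=(p,i)$ of a phase and a node. There are $N=nT$ slots. We write $u\prec v$ if the phase of $u$ is strictly earlier than that of $v$. A *plan* is a nonnegative vector $x=(x_v)$, and its cost is $|x|=\sum_vx_v$.

Fix the bad camp's plan $y$, and let $\bar z^{(p)}$ be the opinions when $x=0$. The good camp's *gain* is

$$G(x)=\sum_i z_i^{(T)}-\sum_i\bar z_i^{(T)}.$$

We call $y$ *moderate* if all weights $w_{ig}^{(p)}$ are nonnegative when $x=0$. The plan $y=0$ is always moderate, since then $\bar z^{(p)}=P^pz^{(0)}\in[-1,1]^n$.

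Let $Y_p=\operatorname{diag}(\theta_iy_i^{(p)}/2)$ and $Q_p=\Delta(I+Y_p)D$. For $p\le q$, let $H_{q,p}=Q_q\cdots Q_{p+1}\Delta$, so that $H_{p,p}=\Delta$. For slots $u=(p,i)$ and $v=(q,j)$, define

$$a_v=\frac{\theta_j}{2}\big(1+w_{jj}^0\bar z_j^{(q-1)}\big),\qquad b_{uv}=\frac{\theta_jw_{jj}^0}{2}(H_{q-1,p})_{ji}\quad(u\prec v),\qquad c_u=\sum_{j}(H_{T,p})_{ji}.$$

**Proposition 1.** *We have $G=\sum_{d=1}^TG_d$, where*

$$G_d(x)=\sum_{v_1\prec\dots\prec v_d}a_{v_1}x_{v_1}\,b_{v_1v_2}x_{v_2}\cdots b_{v_{d-1}v_d}x_{v_d}\,c_{v_d}.\tag{2}$$

*On a trust network with $y$ moderate, all of $a,b,c$ are nonnegative.*

*Proof.* Let $f^{(p)}=w_g^{(p)}\circ x^{(p)}$. Equation (1) gives

$$z^{(p)}-\bar z^{(p)}=Q_p\big(z^{(p-1)}-\bar z^{(p-1)}\big)+\Delta f^{(p)}.$$

Hence $z^{(q)}-\bar z^{(q)}=\sum_{p\le q}H_{q,p}f^{(p)}$. Substituting this into the definitions of $w_g$ and $G$, we get

$$f_v=x_v\Big(a_v+\sum_{u\prec v}b_{uv}f_u\Big),\qquad G(x)=\sum_vc_vf_v .$$

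Expanding the recursion gives (2). The matrices $H_{q,p}$ are nonnegative, and $a\ge0$ is the definition of moderation. ∎

### 2.3 The Multiphase Investment Problem

For a budget $K$ and a target $\Gamma>0$, let

$$\mathrm{OPT}(K)=\max\{G(x):|x|\le K\},\qquad B(\Gamma)=\min\{|x|:G(x)\ge\Gamma\}.$$

Numerical inputs are rationals written in binary. The number $T$ is written in unary, since a plan lists an investment for every phase. The coefficients $a,b,c$ can then be computed exactly in polynomial time.

## 3. The Non-Competitive Case

Our main result is the following. The non-competitive case is $y=0$.

**Theorem 1.** *Consider a trust network, a number of phases $T$, a moderate plan $y$, and $\varepsilon\in(0,1]$. There are deterministic algorithms for the following tasks.*

*(a) Given $K>0$, find a plan $x$ with $|x|\le(1+\varepsilon)K$ and $G(x)\ge\mathrm{OPT}(K)$.*

*(b) Given $\Gamma>0$, find a plan $x$ with $G(x)\ge\Gamma$ and $|x|\le(1+\varepsilon)B(\Gamma)$, or report that no plan reaches $\Gamma$.*

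*Their running time is $(nT+1)^{O(\varepsilon^{-2}\log(2/\varepsilon))}$ times a polynomial in the input length.*

The proof uses only the form (2) and the nonnegativity of its coefficients. We fix

$$s=\lceil3/\varepsilon\rceil,\qquad \lambda=1+1/s,\qquad K'=\lambda^2K\le(1+\varepsilon)K .$$

Let $d_0\ge2$ be the least integer with $d_0\ge6s\log_2d_0$, and let $L=(s+1)d_0$. Then

$$\lambda^s\ge2,\qquad d_0\ge6s,\qquad L+1\le d_0^2,\qquad L=O(s^2\log s).\tag{3}$$

### 3.1 Dividing the Budget into Tokens

An *$m$-token plan* places at most $m$ tokens on slots, each worth $h=K'/m$. Several tokens may share a slot. Every such plan costs at most $K'$.

**Proposition 2.** *Let $|x|=K$, let $\ell\ge1$ be an integer, and let $m=(s+1)\ell$. Some $m$-token plan $\hat x$ satisfies*

$$G(\hat x)\ge\sum_{d\le\ell}\lambda^dG_d(x).$$

*Proof.* Place $m$ tokens independently, each on slot $v$ with probability $x_v/K$. Every monomial in (2) consists of distinct variables. The factorial moments of the multinomial distribution therefore give

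$$\mathbb E\,G_d(\hat x)=m(m-1)\cdots(m-d+1)\,(h/K)^d\,G_d(x).$$

Here $h/K=\lambda/(s\ell)$. For $d\le\ell$, each of $m,\dots,m-d+1$ is at least $s\ell$, so the expectation is at least $\lambda^dG_d(x)$. The terms of higher degree are nonnegative, and some outcome attains at least the expectation. ∎

Enumerating token plans takes time exponential in $\ell$, and we may need $\ell$ as large as $T$. We next show how to avoid this enumeration.

### 3.2 Dividing a Campaign into Episodes

Treat the tokens as distinguishable, and identify each with its slot when it appears as a subscript. A *chain* is a nonempty sequence of tokens $t_1\prec\dots\prec t_d$. Its *weight* is

$$h^d\,a_{t_1}b_{t_1t_2}\cdots b_{t_{d-1}t_d}c_{t_d}.$$

By (2), the gain of a token plan is the total weight of its chains.

Add a terminal symbol $\top$ in phase $T+1$, and set $b_{u\top}=c_u$. Let $u\prec v$, and let $S$ be a set of tokens whose phases lie strictly between those of $u$ and $v$. Define

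$$Z(u,S,v)=b_{uv}+\sum_{r\ge1}\ \sum_{t_1\prec\dots\prec t_r\text{ in }S}h^r\,b_{ut_1}b_{t_1t_2}\cdots b_{t_rv}.$$

An *$m$-token relay* is an $m$-token plan whose tokens are divided into:

- *anchors* $u_1\prec\dots\prec u_k$, where we set $u_{k+1}=\top$;
- *episodes* $S_1,\dots,S_k$, where $S_j$ has fewer than $L$ tokens, all in phases strictly between those of $u_j$ and $u_{j+1}$.

Its *score* is

$$a_{u_1}\prod_{j=1}^k h\,Z(u_j,S_j,u_{j+1}).\tag{4}$$

The score is the total weight of the chains that contain every anchor. In particular, the gain of a relay is at least its score.

**Proposition 3.** *For every $m$-token plan $\hat x$ with positive gain, some $m$-token relay has score at least*

$$G(\hat x)\,(L+1)^{-\lceil m/L\rceil}.$$

*Proof.* List the tokens in nondecreasing order of phase. Cut the list into at most $\lceil m/L\rceil$ consecutive blocks of at most $L$ tokens. Define the *signature* of a chain to be the set consisting of its first token in each block that it meets.

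A signature selects one token or none from each block, so there are at most $(L+1)^{\lceil m/L\rceil}$ signatures. Choose a signature $u_1\prec\dots\prec u_k$ whose chains have the largest total weight. This weight is at least the bound in the statement.

Set $u_{k+1}=\top$. Let $S_j$ consist of the tokens in the block of $u_j$ whose phases lie strictly between those of $u_j$ and $u_{j+1}$. Then $|S_j|<L$, so these anchors and episodes form a relay.

Consider a chain with the chosen signature. It contains all the anchors. Any other token of the chain lies in the block of some $u_j$, after $u_j$ and before $u_{j+1}$, and so belongs to $S_j$. Conversely, consider a chain that contains all the anchors and otherwise uses only the episodes. It meets exactly the blocks of the anchors, and its first token in each of them is the anchor. The chains with the chosen signature are thus exactly those counted in (4). ∎

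**Proposition 4.** *An $m$-token relay of maximum score can be found in time $(N+1)^{L+1}$ times a polynomial in $m$, $L$, and the input length.*

*Proof.* Let $R(u,t)$ be the maximum of the product in (4), without the factor $a_{u_1}$, over relays that start at $u$ and use at most $t$ tokens of value $h$. Set $R(\top,t)=1$ for $t\ge0$, and $R(u,0)=0$ for slots $u$. Separating the first episode gives

$$R(u,t)=\max_{v,S}\ h\,Z(u,S,v)\,R(v,\,t-1-|S|).\tag{5}$$

Here $v\succ u$, and $S$ ranges over multisets of fewer than $\min(L,t)$ slots strictly between $u$ and $v$. There are at most $(N+1)^L$ choices of $(v,S)$. Each $Z(u,S,v)$ takes $O(L^2)$ arithmetic operations, by processing $S$ in order of phase.

We evaluate (5) backwards in time. The maximum score is $\max_ua_uR(u,m)$. If it is positive, the maximizing choices give the relay, and otherwise any relay is optimal. All numbers have polynomial length, since after clearing a common denominator they are sums of at most $2^m$ products of $O(m)$ coefficients. ∎

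### 3.3 The Algorithm

The algorithm for part (a) forms two groups of candidates:

1. all $L$-token plans;
2. for each integer $d$ with $d_0<d\le T$, a relay of maximum score with $m=(s+1)d$ tokens.

It evaluates every candidate using (1) and returns one with the largest gain.

*Proof of Theorem 1.* (a) Every candidate costs at most $K'$. The first group has at most $(N+1)^L$ members, so the running time follows from (3) and Proposition 4.

Let $x^*$ be optimal for budget $K$. Since $G$ is nondecreasing, we may take $|x^*|=K$. Write $\mathrm{OPT}=G(x^*)$, which we may assume is positive.

*Case 1: $\sum_{d\le d_0}G_d(x^*)\ge\mathrm{OPT}/\lambda$.* Proposition 2 with $\ell=d_0$ gives an $L$-token plan whose gain is at least $\lambda\sum_{d\le d_0}G_d(x^*)\ge\mathrm{OPT}$. This plan is in the first group.

*Case 2: $\sum_{d\le d_0}G_d(x^*)<\mathrm{OPT}/\lambda$.* Then

$$\sum_{d>d_0}G_d(x^*)>\frac{\mathrm{OPT}}{s+1}\ge\frac{\mathrm{OPT}}{d_0}>\sum_{d>d_0}\frac{\mathrm{OPT}}{d^2}.$$

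So some $d$ with $d_0<d\le T$ has $G_d(x^*)\ge\mathrm{OPT}/d^2$. Let $m=(s+1)d$. Proposition 2 with $\ell=d$ gives an $m$-token plan with

$$G(\hat x)\ge2^{d/s}\,\mathrm{OPT}/d^2 .$$

We have $\lceil m/L\rceil=\lceil d/d_0\rceil\le2d/d_0$ and $L+1\le d_0^2$. By Proposition 3, some $m$-token relay has a score $\Sigma$ with

$$\log_2\frac{\Sigma}{\mathrm{OPT}}\ \ge\ \frac ds-2\log_2d-\frac{4d}{d_0}\log_2d_0\ \ge\ d\left(\frac1s-\frac{6\log_2d_0}{d_0}\right)\ \ge\ 0 .$$

The second inequality holds because $(\log t)/t$ decreases for $t\ge3$. The relay computed for this $d$ has score at least $\Sigma$, and hence gain at least $\mathrm{OPT}$.

(b) Let $g=G(\mathbf 1)$. If $g=0$, then $G$ vanishes identically and no plan reaches $\Gamma$. Otherwise, (2) gives $G(t\mathbf 1)\ge tg$ for $t\ge1$, and $G(x)\le|x|g$ for $|x|\le1$. Hence

$$\min(1,\Gamma/g)\le B(\Gamma)\le N\max(1,\Gamma/g).$$

Cover this interval by a geometric progression with ratio $1+\varepsilon/3$. Its number of terms is polynomial in $1/\varepsilon$ and the input length. Run part (a) with accuracy $\varepsilon/3$ for every term $K$, and return the cheapest output that reaches $\Gamma$. Some term lies between $B(\Gamma)$ and $(1+\varepsilon/3)B(\Gamma)$. Its output reaches $\Gamma$ at cost at most $(1+\varepsilon/3)^2B(\Gamma)\le(1+\varepsilon)B(\Gamma)$. ∎

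**Remark 1.** The loss in Proposition 3 depends only on the number of tokens. This is why the episode length $L$ can be independent of the network, the budget, and the number of phases.

**Remark 2.** If the budget cannot be exceeded, dividing the output of part (a) by $1+\varepsilon$ gives a feasible plan with gain at least $(1+\varepsilon)^{-T}\mathrm{OPT}(K)$. We do not claim a constant factor approximation of the gain at the exact budget.

### 3.4 The Dependence on the Accuracy

**Theorem 2.** *Computing $\mathrm{OPT}(K)$ or $B(\Gamma)$ is NP-hard, even for $y=0$ on neutral acyclic trust networks. Unless P = NP, neither task in Theorem 1 can be solved in time polynomial in $1/\varepsilon$ and the input length.*

*Proof.* Take a graph with vertices $1,\dots,T$, edge set $E$, and clique number $\kappa$. By adding isolated vertices, we may assume that $T$ is large. All constants in the $O(\cdot)$ terms below are absolute. The theorem of Motzkin and Straus [12] states that

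$$\max\Big\{\sum_{\{i,j\}\in E}\xi_i\xi_j:\ \xi\ge0,\ \sum_i\xi_i\le k\Big\}=\frac{k^2}{2}\Big(1-\frac1\kappa\Big).\tag{6}$$

We build a network in which node $i$ is worth investing on only in phase $i$, and in which these investments interact according to $E$.

*The network.* For each vertex $i$, let

$$\ell_i=T-i,\qquad \mu_i=\frac{2\ell_i+3}{2\ell_i+5},\qquad \phi_i(\ell)=(\ell+2)\mu_i^\ell .$$

Create a leader $i$ with $2\ell_i+5$ followers. All of them have bias weight $\mu_i$. Each follower has $\theta=0$ and gives weight $1/(2\ell_i+5)$ to its leader.

Let $\omega=T^{-10}$. For each edge $\{i,j\}$ with $i<j$, set

$$w_{ji}=\frac{\omega\,\phi_i(\ell_i)}{\mu_j\gamma_{ij}},\qquad\text{where}\quad \gamma_{ij}=\sum_{t=0}^{j-i-1}\mu_i^t\mu_j^{\,j-i-1-t}.$$

All other edge weights are zero. We have $\mu_j\ge3/5$, $\gamma_{ij}\ge\mu_i^{\ell_i}\ge1/e$, and $\phi_i(\ell_i)\le T+1$. Thus $w_{ji}=O(T^{-9})$. Since $1-\mu_j\ge2/(2T+3)$, the row sum conditions of a trust network hold. We choose the leaders' weights $\theta_i$ below.

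*The effect of one investment.* Fix a leader $i$. For $\ell<T$, let $\zeta^{(\ell)}$ be column $i$ of $P^\ell\Delta=H_{p+\ell,p}$. Then $\zeta_i^{(\ell)}=\mu_i^\ell$, and for every other leader $j$,

$$\zeta_j^{(\ell)}=\sum_{t=0}^{\ell}\mu_j^{\ell-t}\sum_{i'<j}w_{ji'}\zeta_{i'}^{(t)}.$$

Induction on $j$ bounds these entries by $T^2\max w_{ji'}=O(T^{-7})$, where the maximum is over pairs of leaders. Substituting this bound back gives, for $j>i$,

$$\zeta_j^{(j-i-1)}=w_{ji}\gamma_{ij}+O(T^{-14}).\tag{7}$$

The entries of the followers of $j$ sum to $\sum_{t\le\ell}\mu_j^{\ell-t}\zeta_j^{(t)}$. For $j=i$, this sum is $(\ell+1)\mu_i^\ell$. Therefore

$$0\le c_{(p,i)}-\phi_i(T-p)=O(T^{-5}).\tag{8}$$

*The coefficients of $G$.* The function $\phi_i$ is log-concave. At $\ell=\ell_i$, it satisfies

$$\frac{\phi_i(\ell+1)}{\phi_i(\ell)}=1-\frac1{2\ell^2+9\ell+10},\qquad \frac{\phi_i(\ell-1)}{\phi_i(\ell)}=1-\frac1{2\ell^2+7\ell+6}.$$

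So its maximum over the nonnegative integers is at $\ell_i$, and every other value is at most $1-1/(10T^2)$ times the maximum. In particular, $c_{(i,i)}\ge\phi_i(\ell_i)\ge\phi_i(0)=2$.

Set $\theta_i=2/c_{(i,i)}\le1$. This is well defined because $c$ does not depend on $\theta$ when $y=0$. Call the slots $(i,i)$ *designated*. Equations (7) and (8) give three facts.

- The linear coefficient $a_vc_v$ equals $1$ at designated slots, and is at most $1-1/(20T^2)$ elsewhere.
- For $i<j$, the coefficient of $x_{(i,i)}x_{(j,j)}$ is $\mu_j\zeta_j^{(j-i-1)}/c_{(i,i)}=\omega\big(\mathbf 1_{\{i,j\}\in E}+O(T^{-4})\big)$.
- Every coefficient is at most $1$. Indeed, a nonzero coefficient is a product of one linear coefficient and factors of the forms $\theta_j/2$ and $\mu_j\zeta_j^{(\ell)}$ for leaders $j$.

*The optimum.* Consider a plan of cost $k\le2T^{-14}$ that spends $\tau$ outside the designated slots. Its linear part is at most $k-\tau/(20T^2)$. The quadratic terms involving other slots contribute at most $\tau k\le\tau/(20T^2)$. The terms of degree at least three contribute at most $2k^3=O(\omega k^2T^{-4})$. Applying (6) to the remaining terms gives an upper bound, and an equal split over the designated slots of a maximum clique matches it. Hence

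$$\mathrm{OPT}(k)=k+\frac{\omega k^2}{2}\Big(1-\frac1\kappa+O(T^{-4})\Big).\tag{9}$$

Take $K=\Gamma=T^{-14}$ and $\varepsilon=T^{-28}$. By (9), both $\mathrm{OPT}(K)$ and the gain of any solution to task (a) equal

$$K+\tfrac12T^{-38}(1-1/\kappa)+O(T^{-42}).$$

Also $B(\Gamma)\le K$ and $\mathrm{OPT}(B(\Gamma))=\Gamma$. So both $B(\Gamma)$ and the cost of any solution to task (b) equal

$$K-\tfrac12T^{-38}(1-1/\kappa)+O(T^{-42}).$$

Distinct values of $1/\kappa$ differ by at least $T^{-2}$. Each of these quantities therefore determines the clique number. ∎

### 3.5 When One or Two Nodes Suffice

In the simulations of [1] on the Karate club network, the camp selects the same node in both phases. We now give two results of this kind for long campaigns. Throughout this subsection, the trust network is neutral, $y=0$, and all $w_{ii}^0$ and $\theta_i$ are positive.

Let $e_i$ be the $i$th unit vector. Define

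$$A_i(k)=P\Big(I+\frac{\theta_ik}{2}e_ie_i^{\mathsf T}\Big),$$

and let $\rho_i(k)$ be its spectral radius.

As in [1], the gain is affine in the investments of any one phase. So, for given phase budgets, it is optimal to invest on one node per phase. If the camp invests $k_p$ on node $i_p$ in phase $p$, then (1) gives

$$G=\sum_{p=1}^T\frac{\theta_{i_p}k_p}{2}\,\mathbf 1^{\mathsf T}A_{i_T}(k_T)\cdots A_{i_{p+1}}(k_{p+1})\,\Delta e_{i_p}.\tag{10}$$

We call the network *undirected* if $\pi_iw_{ij}=\pi_jw_{ji}$ for some positive vector $\pi$. This includes symmetric weights and symmetric weights normalized by degree. Define

$$\Phi(T,K)=\max\big\{t_1\log\rho_i(k_1)+t_2\log\rho_j(k_2)\big\}.$$

The maximum is over nodes $i,j$, amounts $k_1,k_2\in[0,K]$, and reals $t_1,t_2\ge0$ with $t_1+t_2\le T$ and $t_1k_1+t_2k_2\le K$.

**Proposition 5.** *Suppose also that the network is connected and undirected. There is a constant $C$, depending only on the network, with the following property. For all $T\ge1$ and $K\ge2$, some plan $x$ of cost at most $K$ invests on at most two nodes and satisfies*

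$$K^{-C}e^{\Phi(T,K)}\le G(x)\le\mathrm{OPT}(K)\le K^{C}e^{\Phi(T,K)}.$$

*Proof.* Constants in this proof depend only on the network. The matrix $J=\operatorname{diag}(\pi)(I-W)$ is symmetric and strictly diagonally dominant with positive diagonal, so it defines an inner product. Each $JA_i(k)$ is diagonal. Hence each $A_i(k)$ is self-adjoint for this inner product, and its operator norm is $\rho_i(k)$.

Fix an optimal plan of the form (10) and a phase $p$. Consider maximizing $\sum_{q>p}t_q\log\rho_{i_q}(k_q)$ subject to $t\ge0$, $\sum t_q\le T$, and $\sum t_qk_q\le K$. The all-ones vector is feasible, and a basic optimal solution has at most two nonzero entries. Thus $\sum_{q>p}\log\rho_{i_q}(k_q)\le\Phi$. Taking norms in (10) gives $\mathrm{OPT}(K)=O(Ke^\Phi)$.

For the lower bound, take $(i,k_1,t_1)$ and $(j,k_2,t_2)$ attaining $\Phi$. For $l=1,2$, let $k_l'=(1-1/K)k_l$ and $n_l=\max(\lceil t_l\rceil-1,0)$. Then $t_l-1\le n_l\le t_l$ and $n_1+n_2<T$. Use the last $1+n_1+n_2$ phases as follows. Invest one unit on $i$, then $k_1'$ on $i$ for $n_1$ phases, and then $k_2'$ on $j$ for $n_2$ phases. The cost is at most $K$.

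By connectedness, every $A=A_{i'}(k)$ with $k\le K$ has entries between a positive constant and $O(K)$. So $|\log\rho(A)|=O(\log K)$, and the entries of its left Perron vector differ by a factor $O(K)$. Consequently, for all $z\ge0$ and integers $t\ge0$,

$$\mathbf 1^{\mathsf T}A^tz\ge\Omega(1/K)\,\rho(A)^t\,\mathbf 1^{\mathsf T}z .$$

The term of (10) corresponding to the unit investment now gives

$$\log G(x)\ge n_1\log\rho_i(k_1')+n_2\log\rho_j(k_2')-O(\log K).$$

For $k'\le k$, we have $A_i(k)\le e^{\theta_i(k-k')/2}A_i(k')$ entrywise. Since $\sum_ln_l(k_l-k_l')\le1$, replacing $k_l'$ by $k_l$ changes the right side by $O(1)$. Replacing $n_l$ by $t_l$ changes it by $O(\log K)$. ∎

A directed network need not have such an inner product. We can still find a common norm when the budget is fixed per phase and growth is fast enough.

**Proposition 6.** *Let the network be directed, fix $k>0$, and suppose that $\rho=\max_i\rho_i(k)\ge2$. Among plans that spend at most $k$ in each phase, investing $k$ on one maximizing node in every phase is optimal up to a factor depending only on the network and $k$.*

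*Proof.* Write $P=(I+\mathcal L)^{-1}$ with $\mathcal L=D^{-1}(I-W)-I$. The matrix $-\mathcal L$ generates a continuous-time Markov chain, possibly with killing. The matrix $P$ gives its law at an independent exponential time of mean one. Let

$$\sigma=1-1/\rho\in[\tfrac12,1),\qquad U=(I-P/\rho)^{-1}\ge I,$$

so that $UP=(\sigma I+\mathcal L)^{-1}$.

Fix any node $i$, and let $\alpha=\theta_ik/2$ and $A=A_i(k)$. We first show that $\alpha(UP)_{ii}\le\rho$. The vector $\psi=UPe_i$ satisfies $A\psi=\rho\psi+(\alpha\psi_i-\rho)Pe_i$. If $\alpha\psi_i>\rho$, the same construction with a slightly larger $\rho'$ gives a nonzero $\psi'\ge0$ with $A\psi'\ge\rho'\psi'$. This contradicts $\rho_i(k)\le\rho$.

Start the chain at a node $j$, and let $\tau\in[0,\infty]$ be the hitting time of $i$. Put $\eta=\mathbb E e^{-\sigma\tau}$ and $\eta'=\mathbb Ee^{-\tau}\le\eta$. Let $z\ge0$, and suppose that $g=Uz\le\mathbf 1$. The strong Markov property gives

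$$(UP)_{ji}=\eta\,(UP)_{ii},\qquad (Pg)_j\le1-\eta'+\eta'(Pg)_i .$$

Also $z_i=g_i-(1-\sigma)(Pg)_i$. Therefore

$$\frac{(UAz)_j}{\rho}\le(1-\sigma)(Pg)_j+\eta z_i\le\eta+(1-\sigma)(1-\eta')=\mathbb E\big[e^{-\sigma\tau}+(1-\sigma)(1-e^{-\tau})\big].$$

The function in brackets equals $1$ at $\tau=0$. It is nonincreasing because $\sigma\ge1-\sigma$. We conclude that $\|UA_i(k)z\|_\infty\le\rho\|Uz\|_\infty$ for every $i$ and every $z\ge0$. By monotonicity, an optimal plan spends exactly $k$ in each phase, so (10) bounds its gain by $O(\rho^T)$.

Now let $i$ be a maximizing node, and let $\chi\ge0$ be a left eigenvector of $A_i(k)$ for $\rho$. If $\chi^{\mathsf T}Pe_i=0$, then $\rho$ is an eigenvalue of the substochastic matrix $P$, which is impossible. Hence $\chi^{\mathsf T}\Delta e_i>0$. The first term of (10) for the constant plan is then $\Omega(\rho^T)$. ∎

## 4. The Case of Competing Camps

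We first consider a rival whose plan is known. Theorem 1 gives a best response up to a factor $1+\varepsilon$ in the budget, provided that the plan is moderate.

**Remark 3.** Suppose that $w_{ii}^0+\sum_jw_{ij}+\theta_i\le1$ for all $i$, as in [3]. Then every plan with $y_i^{(p)}\le1$ for all $i,p$ is moderate, whatever its total cost. Indeed, if $\bar z^{(p-1)}\in[-1,1]^n$, the bracket in (1) is at most $(I-W)\mathbf 1$ in absolute value. Hence $\bar z^{(p)}\in[-1,1]^n$.

We next consider the $T$-phase game, in which the camps simultaneously commit to plans with $|x|\le k_g$ and $|y|\le k_b$. The good camp's utility $u_g(x,y)=\sum_iz_i^{(T)}$ is continuous and the strategy sets are compact. The game therefore has a value $\mathrm{val}(k_g,k_b)$ in mixed strategies [16]. For $\Gamma>0$, let

$$B(\Gamma;k_b)=\inf\{k_g:\mathrm{val}(k_g,k_b)\ge\Gamma\}.$$

Below, $a,b,c$, $G$, $\mathrm{OPT}$, and $B(\Gamma)$ refer to $y=0$.

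**Theorem 3.** *On a neutral trust network, for every $T$ and all $k_g\ge k_b$,*

$$\mathrm{OPT}(k_g-k_b)\le\mathrm{val}(k_g,k_b)\le\mathrm{OPT}(k_g).$$

*If the target $\Gamma>0$ is reachable without competition, then*

$$\max\{B(\Gamma),k_b\}\le B(\Gamma;k_b)\le B(\Gamma)+k_b .$$

*A budget of at most $(2+\varepsilon)B(\Gamma;k_b)$ that secures value at least $\Gamma$ can then be computed within the time bound of Theorem 1.*

*Proof.* Let $f_v$ now be the net direct influence $w_{ig}^{(p)}x_v-w_{ib}^{(p)}y_v$ at the slot $v=(p,i)$. Since the network is neutral,

$$f_v=a_v(x_v-y_v)+(x_v+y_v)\sum_{u\prec v}b_{uv}f_u .$$

Expanding as in Proposition 1 gives

$$u_g(x,y)=\sum_{d=1}^T\ \sum_{v_1\prec\dots\prec v_d}a_{v_1}(x_{v_1}-y_{v_1})\,c_{v_d}\prod_{l=2}^db_{v_{l-1}v_l}(x_{v_l}+y_{v_l}).\tag{11}$$

The bad camp can play $y=0$, so $\mathrm{val}(k_g,k_b)\le\mathrm{OPT}(k_g)$ for all budgets.

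For the lower bound, let $x^*$ be optimal for budget $k_g-k_b$. Draw $y$ and $y'$ independently from an optimal mixed strategy of the bad camp, and let the good camp play $x^*+y'$. The product in (11) is symmetric in $y$ and $y'$. The terms with first factor $y'_{v_1}-y_{v_1}$ therefore have expectation zero. The terms with first factor $x^*_{v_1}$ sum to at least $G(x^*)$. Thus the value is at least $\mathrm{OPT}(k_g-k_b)$.

Equation (11) also shows that $u_g(x,y)=-u_g(y,x)$. Exchanging the camps in the lower bound gives $\mathrm{val}(k_g,k_b)\le0$ whenever $k_g\le k_b$. The bounds on $B(\Gamma;k_b)$ follow.

Finally, let $x$ be the output of Theorem 1(b). The budget $|x|+k_b$ secures value at least $\Gamma$, and

$$|x|+k_b\le(1+\varepsilon)B(\Gamma)+k_b\le(2+\varepsilon)B(\Gamma;k_b).\qquad∎$$

Theorem 3 computes a sufficient budget. It does not compute the equilibrium strategies.

## 5. Conclusion

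We determined the approximability of a single camp's minimum budget on trust networks when the number of phases is part of the input. The problem has a polynomial time approximation scheme, and it has no fully polynomial one unless P = NP. The scheme rests on a structural fact: with a factor $1+\varepsilon$ more budget, every campaign is matched by a short campaign or by a sequence of short episodes linked through single investments. For neutral networks, we also gave conditions under which one or two nodes attain the optimal growth, and we bounded the additional budget that a rival makes necessary.

### Future Work

The exponent in Theorem 1 is large, and a practical version of the episode search would be useful. It remains open whether the gain can be approximated within a constant factor at the exact budget. We also do not know whether Proposition 5 holds on strongly connected directed networks. For competing camps with unrestricted budgets, the next questions are whether the factor $2+\varepsilon$ can be improved, and whether a strategy attaining it can be computed efficiently.
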